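# Nonmonotone Trust-Region Methods for Set Optimization: Convergence of the Iterates under General Ordering Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Max-type and average-type non-monotone trust-region methods were recently proposed for set-valued maps given by finitely many smooth functions. Their convergence theory concerns limit points and assumes regularity. We modify both methods by attaching the memory to finitely many anchor points in the image space and damping the motion of these points. For every ordering cone, all limit points are then $K$-critical without any regularity assumption. If the functions and the cone are definable in an o-minimal structure, the iterates have finite length and converge to a single $K$-critical point. For analytic functions and semialgebraic cones we also obtain a rate. Neither modification can simply be omitted. Without damping, convergence is guaranteed if and only if the cone is polyhedral. If the anchors are recomputed from the minimal elements at every iterate, convergence can fail even for $\mathbb R^2_+$. Both counterexamples are polynomial.

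**Keywords:** Set optimization, Trust-region method, Non-monotone strategy, Łojasiewicz inequality, Non-polyhedral cone

**2020 MSC Classification:** 49J53, 90C26, 90C29, 90C30

## 1 Introduction

In set optimization a decision is judged by a whole set of outcomes, and decisions are compared through an order relation between sets. Such models arise, for instance, in multiobjective optimization under uncertainty, where each scenario contributes one outcome. We consider unconstrained problems with objective
$$F(x)=\{f^1(x),\dots,f^p(x)\},\qquad x\in\mathbb R^n. \tag{1}$$
Here the $f^i:\mathbb R^n\to\mathbb R^m$ are twice continuously differentiable and $\mathbb R^m$ is ordered by a cone $K$.

Derivative-based methods for (1) go back to Bouza, Quintana and Tammer [2]. They select the minimal elements of $F(x_k)$ and take a descent step for the resulting vector problem. Ghosh, Ghosh, Peng and Long [1] combined this scheme with non-monotone trust regions. Their main theorem asserts that a criticality measure has lower limit zero and that limit points are $K$-critical, provided all iterates and limit points are regular. It leaves open whether the iterates converge.

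### 1.1 Related work

Convergence results without regularity have been given for conjugate gradient methods [3]. They have also been given for proximal gradient methods [4], together with an $O(1/\sqrt k)$ complexity bound. To our knowledge, convergence of the whole sequence has not been established for nonconvex problems (1). In multiobjective optimization it is known under quasi-convexity [5].

For a scalar objective, convergence of the iterates follows from the Łojasiewicz inequality and its o-minimal version [6]; see [7, 8]. This theory now covers the average-type rule of Zhang and Hager [9] and the max-type rule of Grippo, Lampariello and Lucidi [10]; see [11, 12, 13].

### 1.2 Motivation

The scalar theory does not carry over to (1). Critical values form continua, the boundary of $K$ may be curved, and minimal elements appear and disappear along the iteration. We show that each of the last two phenomena can make a descent method circle forever on a polynomial problem. We therefore look for non-monotone methods that are immune to both.

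### 1.3 Contributions

Our main result is Theorem 1. It compares with earlier work as follows.

- Relative to [1], it removes regularity and the global bounds on derivatives. The memory is retained when the selected indices change.
- Relative to [1, 3, 4], it gives finite length and convergence of the whole sequence for definable data, with a rate in the polynomially bounded case. It covers non-polyhedral cones such as the Lorentz and positive semidefinite cones.
- Theorems 2 and 3 show why the methods must be changed. In particular, Theorem 2 identifies exactly the definable cones for which damping is unnecessary.

Theorem 1 concerns modified methods, not those of [1] verbatim. Remark 1 shows that some modification is needed even for the conclusion stated in [1].

Several ingredients are borrowed. Working with a fixed number of image points follows the vectorization of [14]. Measuring model decrease from a reference value resembles [15]. Passing to a nearby almost stationary point is an idea of [16]. Bounds on the increase in one step are used for the scalar max-type rule in [13].

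### 1.4 Organization

Section 2 fixes notation. Section 3 describes the methods and shows that they are well defined. Section 4 proves the main theorem. Section 5 examines the necessity of the modifications, and Section 6 concludes.

## 2 Preliminaries and Terminologies

Norms are Euclidean and $[p]=\{1,\dots,p\}$. The letters $c,C$ denote positive constants independent of the iteration counter.

The cone $K$ is closed, convex, pointed and solid, with dual cone $K^*$. We write $y\preceq z$ if $z-y\in K$, and $y\prec z$ if $z-y\in\operatorname{int}K$. Sets are compared by $\mathcal A\preceq^l\mathcal B\iff\mathcal B\subseteq\mathcal A+K$.

Let $v_1,\dots,v_{\omega(x)}$ be the minimal elements of $F(x)$. Every element of $F(x)$ lies in some $v_j+K$. The *partition set* is $P_x=\prod_j\{i:f^i(x)=v_j\}$.

**Definition 1** ([1]). A point $x$ is *$K$-critical* if there are no $a\in P_x$ and $s\in\mathbb R^n$ with $\nabla f^{a_j}(x)^\top s\prec0$ for all $j$.

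Fix $e\in\operatorname{int}K$ and a compact set $W$ whose convex hull is $\{w\in K^*:w^\top e=1\}$. If $K$ is polyhedral, we take $W$ finite. In place of the oriented distance we use the Gerstewitz function [17]
$$\psi(y)=\max_{w\in W}w^\top y=\min\{t:y\preceq te\}.$$
It is sublinear and monotone, and $\psi(y+te)=\psi(y)+t$. Moreover, $\psi(y)\le0$ iff $y\preceq0$, and $\psi(y)<0$ iff $y\prec0$.

"Definable" refers to a fixed o-minimal structure on the real field. We use the following facts [18, 19].

- **(O1)** A definable subset of $\mathbb R$ contains or misses some interval $(0,u_0)$. A definable function on $(0,1)$ is $C^1$, with derivative of constant sign, on some such interval.
- **(O2)** A definable family of nonempty sets has a definable selection.
- **(O3)** The domain of a definable function splits into finitely many cells, on each of which the function is $C^2$.
- **(O4)** In a polynomially bounded structure, a definable function that is positive near $0^+$ is asymptotic to $cu^\gamma$ for some $\gamma\in\mathbb R$.

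Semialgebraic sets, and restrictions of real analytic functions to bounded balls, are definable in the polynomially bounded structure $\mathbb R_{\rm an}$.

A *desingularizer* is a continuous concave function $\Phi$ on $[0,\infty)$ with $\Phi(0)=0$ that is $C^1$ with $\Phi'>0$ on $(0,\infty)$.

**Lemma 1.** *If $u\mapsto x(u)$ is a bounded definable curve on $(0,u_0)$, there is a desingularizer with $\Phi'(u)\ge2\|x'(u)\|$ for small $u$. In a polynomially bounded structure one can take $\Phi(u)=Cu^{1-\theta}$ with $\theta\in[\frac12,1)$.*

*Proof.* Near $0$ the coordinates of $x$ are monotone and bounded, so $\|x'\|$ is integrable there. It is also continuous and monotone on some interval $(0,u_1]$. Take $\Phi'(u)=1+2\max_{u\le v\le u_1}\|x'(v)\|$, extended by a constant for $u>u_1$. The last claim follows from integrability and (O4). ∎

## 3 Non-Monotone Trust-Region Methods with Anchors

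Put $\omega=\omega(x_0)$. For $b\in[p]^\omega$ let $f^b=(f^{b_1},\dots,f^{b_\omega})$. On $\mathbb R^{m\omega}$ we use the product cone $K^\omega$, and we keep the symbols $\preceq$, $e$, $\psi$ for the product order, the vector $(e,\dots,e)$ and the function $\max_j\psi(y_j)$. Let $\widetilde W$ consist of the vectors with one block in $W$ and all other blocks zero. Then $\psi(y)=\max_{w\in\widetilde W}w^\top y$.

Besides $x_k$, the methods maintain a tuple $a^k\in[p]^\omega$ and *anchors* $z^k=(z^k_1,\dots,z^k_\omega)$ such that
$$f^{a^k}(x_k)\preceq z^k. \tag{2}$$
The models are
$$m_k^b(s)=f^b(x_k)+\nabla f^b(x_k)^\top s+\tfrac12B^b_k[s,s],$$
where the $B_k^i$ are $\mathbb R^m$-valued bilinear forms, for example the Hessians. We assume $|w^\top B^i_k[s,s]|\le\mathcal K\|s\|^2$ for all $w\in W$, $i$ and $k$.

Fix $\sigma>0$, $\beta\ge\sigma+\mathcal K/2$ and $\kappa\in(0,1]$. The role of the Cauchy decrease is played by
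$$\chi(x,z,\Omega)=\max_{b\in[p]^\omega,\ \|s\|\le\Omega}\Big\{-\psi\big(f^b(x)+\nabla f^b(x)^\top s-z\big)-\beta\|s\|^2\Big\}. \tag{3}$$
This function is continuous in $(x,z)$ and nondecreasing in $\Omega$. It is nonnegative under (2).

A pair $(b,s)$ is *admissible* for the radius $\Omega$ if $\|s\|\le\Omega$ and the predicted reduction satisfies
$$t:=-\psi\big(m^b_k(s)-z^k\big)\ \ge\ \max\{\kappa\chi(x_k,z^k,\Omega),\ \sigma\|s\|^2\}. \tag{4}$$

Fix a damping parameter $\Lambda\in(0,\infty]$. The trial anchors $z^+$ are defined by
$$\zeta=\psi\big(f^b(x_k+s)-z^k\big),\qquad v=f^b(x_k+s)-z^k-\zeta e,\qquad z^+=z^k+\zeta e+\nu v. \tag{5}$$
Here $\nu=\min\{1,\Lambda t/\|v\|\}$, with $\nu=1$ if $v=0$. Since $v\preceq0$,
$$f^b(x_k+s)\preceq z^+\preceq z^k+\zeta e. \tag{6}$$
If $\Lambda=\infty$ or $m=1$, then $z^+=f^b(x_k+s)$, so the anchors are simply function values.

Given reference values $\mathcal C_k(w)$ for $w\in\widetilde W$, the reduction ratio is
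$$\rho=\frac1t\min_{w\in\widetilde W}\big(\mathcal C_k(w)-w^\top z^+\big). \tag{7}$$

### 3.1 Max-NTRM

For a memory length $\hat N\ge0$, set
$$\mathcal C_k(w)=\max_{0\le l\le\min\{k,\hat N\}}w^\top z^{k-l}. \tag{8}$$

### 3.2 Avg-NTRM

Let $\mu_k\in[0,\mu_{\max}]$ with $\mu_{\max}<1$. Set $q_0=1$, $\mathcal C_0(w)=w^\top z^0$, and
$$q_{k+1}=\mu_kq_k+1,\qquad \mathcal C_{k+1}(w)=\Big(1-\frac1{q_{k+1}}\Big)\mathcal C_k(w)+\frac{w^\top z^{k+1}}{q_{k+1}}. \tag{9}$$
By induction, $1/q_k\ge1-\mu_{\max}$.

**Algorithm 1** (Max-NTRM with (8), Avg-NTRM with (9))

1. *Initialization.* Choose $\eta\in(0,1)$, $0<\gamma_1\le\gamma_2<1$, $0<\Omega_{\min}\le\Omega_{\max}$, a point $x_0$ and $a^0\in P_{x_0}$. Set $z^0=f^{a^0}(x_0)$ and $k=0$.
2. *Models and radius.* Choose the $B^i_k$ and any $\Omega\in[\Omega_{\min},\Omega_{\max}]$.
3. *Stopping criterion.* If $\chi(x_k,z^k,\Omega)=0$, stop.
4. *Step computation.* Find an admissible pair $(b,s)$ and form $z^+$.
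5. *Acceptance.* If $\rho<\eta$, replace $\Omega$ by a number in $[\gamma_1\Omega,\gamma_2\Omega]$ and go to Step 3.
6. *Update.* Set $s_k=s$, $t_k=t$, $x_{k+1}=x_k+s$, $a^{k+1}=b$ and $z^{k+1}=z^+$. Increase $k$ and go to Step 2.

The counter $k$ thus records accepted steps only.

**Remark 1.** Apart from the anchors, we changed the denominator of the ratio and enlarged the set of competing tuples. Without such changes the main theorem of [1] fails as printed.

(a) Let $n=p=1$, $K=\mathbb R^2_+$, $f(x)=\sqrt{1+x^2}\,(1,A)$ with $A\ge1$, and $x_0=1$. The ratio of [1] divides the smaller of the two actual decreases by the norm of the vector of predicted decreases. The step is a truncated Newton step, so by convexity this ratio is at most $2/\sqrt{1+A^2}$. For large $A$ every step is rejected, although $x_0$ is not critical.

(b) Let $m=n=1$, $F(x)=\{x^4,\,x+x^2\}$, $x_0=\frac12$ and $\Omega_0=1$. The functions may be altered far from the origin to have bounded derivatives. All points are regular, and the methods of [1] give $x_{k+1}=\frac23x_k$. The limit $0$ is not $K$-critical, because the second function is minimal there and has slope $1$.

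### 3.3 Well-definedness of Algorithm 1

**Lemma 2.** *Let $f^a(x)\preceq z$ for some $a\in[p]^\omega$. If $\chi(x,z,\Omega)=0$ for some $\Omega>0$, then $x$ is $K$-critical. Otherwise there is $c>0$ with $\chi(x,z,\Omega)\ge c\Omega$ for all small $\Omega$.*

*Proof.* Suppose $x$ is not $K$-critical. Each $f^{a_j}(x)$ is dominated by a minimal element. Hence there are $b$ and $s$ with $f^b(x)\preceq z$ and $\nabla f^b(x)^\top s\prec0$. Small multiples of $s$ show that $\chi>0$ for every $\Omega$.

Now suppose $\chi>0$ for every $\Omega$. There are a tuple $b$ and vectors $s^l\to0$ with $\psi(f^b(x)+\nabla f^b(x)^\top s^l-z)<0$. In the limit, $\psi(f^b(x)-z)\le0$. By convexity, the expression in (3) at $(b,\tau s^1)$ is at least $c\tau$ for small $\tau>0$. ∎

**Proposition 1.** *Every iteration either stops at a $K$-critical point or accepts a step after finitely many trials. For all $k$ and $w\in\widetilde W$, relation (2) holds, $w^\top z^k\le\mathcal C_k(w)$, and $\mathcal C_{k+1}(w)\le\mathcal C_k(w)$. Moreover, $F(x_k)\preceq^lF(x_0)$.*

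*Proof.* Assume (2) and $w^\top z^k\le\mathcal C_k(w)$; both hold for $k=0$. A maximizer in (3) has $t\ge\chi+(\beta-\mathcal K/2)\|s\|^2$, so it is admissible.

Choose $L$ such that, for $\|s\|\le\Omega_{\max}$ and all $b$ and $w$, the number $w^\top f^b(x_k+s)$ differs by at most $L\|s\|^2$ from both its linearization and $w^\top m^b_k(s)$. By (6),
$$|\zeta+t|\le L\|s\|^2,\qquad \rho\ge-\zeta/t\ge1-L\|s\|^2/t. \tag{10}$$
Hence a trial is accepted whenever
$$(1-\eta)\,\kappa\,\chi(x_k,z^k,\Omega)\ge L\Omega^2. \tag{11}$$
Lemma 2 now gives the first claim.

After acceptance, (2) holds at $k+1$ by (6), and $w^\top z^{k+1}\le\mathcal C_k(w)-\eta t_k$. Under either rule this gives $w^\top z^{k+1}\le\mathcal C_{k+1}(w)\le\mathcal C_k(w)$.

Finally, $f^{a^k}(x_k)\preceq z^k\preceq z^0$, and $z^0$ lists the minimal elements of $F(x_0)$. Thus $F(x_k)\preceq^lF(x_0)$. ∎

## 4 Global Convergence Analysis

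We consider an infinite run under the following assumptions. The second is in force only where stated.

**Assumption 4.1.** The level set $\mathcal L_0=\{x:F(x)\preceq^lF(x_0)\}$ is bounded.

**Assumption 4.2.** The cone $K$ is definable, and so are the restrictions of the $f^i$ to some open ball containing $\mathcal L_0$.

The set $\mathcal L_0$ is compact and contains all iterates. So $L$ can be chosen independent of $k$. The anchors are bounded, since $f^{a^k}(x_k)\preceq z^k\preceq z^0$.

We first show that the reference values decrease by a multiple of each $t_k$. Next we bound $t_k$ from below. We then prove a Łojasiewicz inequality along interior directions of the cone, and combine these facts in Theorem 1.

**Lemma 3.** *There are an integer $M\ge1$ and $c_1\in(0,1)$ such that, for all $k$ and $w\in\widetilde W$,*
$$\mathcal C_{k+M}(w)\le\mathcal C_k(w)-c_1\big(\mathcal C_k(w)-w^\top z^k+t_k\big). \tag{12}$$
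*Consequently $\mathcal C_k(w)$ decreases to a finite limit $\mathcal C_\infty(w)$, and*
$$\tau_k:=\sum_{l\ge k}t_l\le\frac M{c_1}\big(\mathcal C_k(w)-\mathcal C_\infty(w)\big). \tag{13}$$

*Proof.* Fix $k$ and $w$, and put $g_l=\mathcal C_k(w)-w^\top z^l\ge0$ for $l\ge k$. Acceptance gives $g_{l+1}\ge\eta t_l$. Relations (4), (6) and (10) give $g_{l+1}\ge g_l-(L/\sigma)t_l$. Therefore
$$g_{l+1}\ge\xi\,(g_l+t_l),\qquad\text{where }\ \xi^{-1}=1+(1+L/\sigma)/\eta.$$
Thus $g_l\ge\xi^{l-k}(g_k+t_k)$ for $l>k$. For (8), this proves (12) with $M=\hat N+1$ and $c_1=\xi^M$. For (9), it proves (12) with $M=1$ and $c_1=(1-\mu_{\max})\xi$.

The limit is finite because the anchors are bounded. Summing (12) gives (13). ∎

We measure criticality by the number $d_k\ge0$ defined through
$$d_k^2=\max_{s\in\mathbb R^n}\Big\{-\psi\big(f^{a^k}(x_k)+\nabla f^{a^k}(x_k)^\top s-z^k\big)-\beta\|s\|^2\Big\}. \tag{14}$$
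The sequence $\{d_k\}$ is bounded. If $z^k=f^{a^k}(x_k)$, the minimax theorem gives
$$2\sqrt\beta\,d_k=\min_{\lambda\in\operatorname{conv}\widetilde W}\|\nabla f^{a^k}(x_k)\lambda\|, \tag{15}$$
which is the usual steepest descent measure.

**Lemma 4.** *There is $c>0$ such that $t_k\ge cd_k^2$ for all $k$.*

*Proof.* The function maximized in (14) is strongly concave and is nonnegative at $0$. Its maximizer $s^*$ therefore satisfies $\beta\|s^*\|^2\le d_k^2$. Scaling $s^*$ into the trust region and using concavity gives
$$\chi(x_k,z^k,\Omega)\ge d_k\min\{d_k,\sqrt\beta\,\Omega\}.$$
Choose $c_0\in(0,\beta^{-1/2}]$ with $Lc_0\le(1-\eta)\kappa\sqrt\beta$ and $c_0\sup_kd_k\le\Omega_{\min}$. By (11), every trial with $\Omega\le c_0d_k$ is accepted. So the accepted radius is at least $\gamma_1c_0d_k$, and $t_k\ge\kappa\sqrt\beta\,\gamma_1c_0d_k^2$. ∎

**Remark 2.** The vectors $v$ in (5) are bounded, and neither this bound nor the constant in Lemma 4 depends on $\Lambda$. So if $\Lambda\ge C\varepsilon^{-2}$, the anchors equal the function values until $d_k<\varepsilon$ for the first time. For large $\Lambda$, damping affects only the final phase.

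**Lemma 5.** *Let Assumption 4.2 hold, and let $\mathbb B$ be a closed ball inside the ball of that assumption. Fix $z^*\in\mathbb R^{m\omega}$ and $A>0$. There are $u_0>0$ and a desingularizer $\Phi$ such that*
$$\Phi'(u)\,\|\nabla f^a(x)\lambda\|\ge1$$
*whenever $0<u<u_0$, $a\in[p]^\omega$, $x\in\mathbb B$, $\lambda\in\operatorname{conv}\widetilde W$, and some $z$ satisfies*
$$f^a(x)\preceq z,\qquad\lambda^\top\big(z-f^a(x)\big)=0,\qquad ue\preceq z-z^*,\qquad\|z-z^*\|\le Au. \tag{16}$$
*In a polynomially bounded structure one can take $\Phi(u)=Cu^{1-\theta}$ with $\theta\in[\frac12,1)$.*

*Proof.* It suffices to treat one tuple $a$, since finitely many desingularizers can be added. The triples $(x,z,\lambda)$ satisfying (16) form a definable family of compact sets indexed by $u$. If these sets are empty for small $u$, there is nothing to prove.

Otherwise, by (O1) and (O2), there is a definable curve $(x(u),z(u),\lambda(u))$ of minimizers of $\|\nabla f^a(x)\lambda\|$ over these sets. It is $C^1$ for small $u$.

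The bounded definable curve $(z(u)-z^*)/u$ has a limit $\bar v\succeq e$ as $u\downarrow0$. Each coordinate of $z'(u)$ also has a limit, possibly infinite. By the mean value theorem, $z'(u)\to\bar v$. Hence $\lambda(u)^\top z'(u)\ge\frac12$ for small $u$.

For fixed $u$, the function $r\mapsto\lambda(u)^\top\big(z(r)-f^a(x(r))\big)$ is nonnegative and vanishes at $r=u$. Its derivative there is zero, so
$$\tfrac12\le\lambda(u)^\top z'(u)=\big(\nabla f^a(x(u))\lambda(u)\big)^\top x'(u)\le\|\nabla f^a(x(u))\lambda(u)\|\,\|x'(u)\|.$$
Lemma 1 and the minimality of the curve finish the proof. ∎

**Theorem 1.** *Let $\{x_k\}$ be an infinite sequence generated by Max-NTRM or Avg-NTRM in Algorithm 1, and let Assumption 4.1 hold.*

*(i) For every $K$ and every $\Lambda\in(0,\infty]$, we have $\sum_kd_k^2<\infty$. Every limit point of $\{x_k\}$ is $K$-critical and lies in $\mathcal L_0$.*

*(ii) If Assumption 4.2 holds and $\Lambda<\infty$, then*
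$$\sum_k\|x_{k+1}-x_k\|<\infty\qquad\text{and}\qquad\sum_kd_k<\infty.$$
*In particular, $\{x_k\}$ converges to a $K$-critical point $x^*$.*

*(iii) If in (ii) the structure is polynomially bounded, there is $\theta\in[\frac12,1)$ with the following property. The convergence is R-linear if $\theta=\frac12$, and otherwise*
$$\|x_k-x^*\|=O\big(k^{-(1-\theta)/(2\theta-1)}\big).$$
*This applies whenever the $f^i$ are real analytic and $K$ is semialgebraic.*

*Proof.* (i) Summability follows from Lemmas 3 and 4. Let $\bar x\in\mathcal L_0$ be a limit point. Pass to a subsequence along which $x_k\to\bar x$, $z^k\to\bar z$ and $a^k=a$. Then $f^a(\bar x)\preceq\bar z$.

Suppose $\bar x$ is not $K$-critical. By Lemma 2, there is $\bar\Omega\in(0,\Omega_{\min}]$ with
$$(1-\eta)\,\kappa\,\chi(\bar x,\bar z,\gamma_1\bar\Omega)>L\bar\Omega^2.$$
The same inequality holds at $(x_k,z^k)$ for large $k$ in the subsequence. By (11), every trial with $\Omega\in[\gamma_1\bar\Omega,\bar\Omega]$ is then accepted. So the accepted radius is at least $\gamma_1\bar\Omega$, and $t_k\ge L\bar\Omega^2$. This contradicts $t_k\to0$.

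(ii) *Step 1: location of the anchors.* By (4), (5) and (10), $\|z^{k+1}-z^k\|\le Ct_k$. This is the only place where $\Lambda<\infty$ is used. Hence $z^k$ converges to some $z^*$, and $\|z^k-z^*\|\le C\tau_k$.

Fix $\mu\in(\mu_{\max},1)$, or any $\mu\in(0,1)$ for Max-NTRM. Put
$$S_k=\sum_{l<k}\mu^{k-l}t_l,\qquad T_k=\tau_k+S_k,\qquad\Delta_k=T_k-T_{k+1}=(1-\mu)(t_k+S_k).$$
Then $T_k\downarrow0$. We claim that, uniformly in $w$,
$$0\le\mathcal C_k(w)-w^\top z^k\le CS_k.$$
For (8), this gap is at most a constant times the sum of the last $\hat N$ values $t_l$. For (9), the claim follows by induction from
$$\mathcal C_{k+1}(w)-w^\top z^{k+1}\le\mu\big(\mathcal C_k(w)-w^\top z^k+Ct_k\big).$$
Thus $\mathcal C_\infty(w)=w^\top z^*$. By (13), with $c_2=c_1/M$,
$$z^k-z^*\succeq(c_2\tau_k-CS_k)\,e. \tag{17}$$

*Step 2: a nearby point with exact complementarity.* Let $h_k(s)=\psi(f^{a^k}(x_k+s)-z^k)$. Then $h_k(0)\le0$. By (14),
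$$h_k(s)\ge-d_k^2-(\beta+L)\|s\|^2\qquad\text{for }\|s\|\le\Omega_{\max}.$$
Let $\hat s$ minimize $h_k(s)+(\beta+L+1)\|s\|^2$ on this ball. The minimum is nonpositive, so
$$\|\hat s\|\le d_k,\qquad-Cd_k^2\le h_k(\hat s)\le0.$$
For large $k$ the minimizer is interior. The optimality condition for a maximum of smooth functions then gives $\lambda\in\operatorname{conv}\widetilde W$ such that, with $\hat x=x_k+\hat s$,
$$\lambda^\top\big(f^{a^k}(\hat x)-z^k\big)=h_k(\hat s),\qquad\nabla f^{a^k}(\hat x)\lambda=-2(\beta+L+1)\hat s.$$
Put $\hat z=z^k+h_k(\hat s)e$. The triple $(\hat x,\hat z,\lambda)$ satisfies the first two conditions in (16). Lemma 4 and Step 1 give, for a constant $C_1$,
$$\|\nabla f^{a^k}(\hat x)\lambda\|\le C_1\sqrt{\Delta_k},\qquad\hat z-z^*\succeq(c_2T_k-C_1\Delta_k)\,e,\qquad\|\hat z-z^*\|\le C_1T_k.$$

*Step 3: a scalar recursion.* Apply Lemma 5 with $A=2C_1/c_2$ and a ball $\mathbb B$ containing $\mathcal L_0$ in its interior. For large $k$ we have $\hat x\in\mathbb B$, and one of two cases occurs.

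- If $C_1\Delta_k\le c_2T_k/2$, then (16) holds with $u=c_2T_k/2$. Hence $C_1\Phi'(c_2T_k/2)\sqrt{\Delta_k}\ge1$.
- Otherwise $\sqrt{\Delta_k/T_k}\ge\sqrt{c_2/(2C_1)}$.

Let $\Phi_1(T)=C\big(\Phi(c_2T/2)+\sqrt T\big)$ with $C$ large. In both cases
$$\Phi_1'(T_k)\sqrt{\Delta_k}\ge1. \tag{18}$$
By concavity,
$$\sqrt{\Delta_k}\le\Phi_1'(T_k)\Delta_k\le\Phi_1(T_k)-\Phi_1(T_{k+1}).$$
Since $\|s_k\|+d_k\le C\sqrt{t_k}\le C'\sqrt{\Delta_k}$, we obtain for large $k$
$$\sum_{l\ge k}(\|s_l\|+d_l)\le C\,\Phi_1(T_k). \tag{19}$$
Together with (i), this proves (ii).

(iii) Take $\Phi(u)=Cu^{1-\theta}$. Then (18) gives $T_k-T_{k+1}\ge cT_k^{2\theta}$, and (19) gives $\|x_k-x^*\|\le CT_k^{1-\theta}$. We conclude as in [8]. If $\theta=\frac12$, then $T_k$ decays geometrically. If $\theta>\frac12$, convexity of $T\mapsto T^{1-2\theta}$ gives
$$T_{k+1}^{1-2\theta}-T_k^{1-2\theta}\ge c(2\theta-1).$$
Hence $T_k=O(k^{-1/(2\theta-1)})$. ∎

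## 5 Necessity of the Modifications

We now ask whether the anchors can simply be function values, as in earlier methods. The first result concerns damping.

**Theorem 2.** *Let $K$ be definable and let $\Lambda=\infty$.*

*(i) Suppose $K$ is polyhedral and Assumptions 4.1 and 4.2 hold. Then every infinite run has finite length and converges to a $K$-critical point.*

*(ii) Suppose $K$ is not polyhedral. There is a polynomial map $f:\mathbb R^2\to\mathbb R^m$ such that $F=\{f\}$ has bounded level sets and the following property. For any values of the other parameters and all sufficiently large $\beta$, Algorithm 1 has a run with $f(x_{k+1})\prec f(x_k)$ whose set of limit points is the unit circle.*

The second result concerns the *reset variant* of Algorithm 1. At every iteration it chooses $a^k\in P_{x_k}$ afresh, with $\omega=\omega(x_k)$, and sets $z^k=f^{a^k}(x_k)$ and $\mathcal C_k(w)=w^\top z^k$. It is monotone in the set order.

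**Theorem 3.** *Let $K=\mathbb R^2_+$ and $n=p=2$. There is a polynomial problem with bounded level sets that has the following property. For any values of the other parameters and all sufficiently large $\beta$, the reset variant has a run whose set of limit points is the unit circle.*

The runs we construct use $B^i_k=0$. Their steps are admissible, but need not be exact model minimizers.

### 5.1 A spiral

For $x\in\mathbb R^2$ define the polynomials
$$h=\|x\|^2-1,\qquad U=h^2x_1,\qquad V=hx_2,\qquad R=U^2+V^2.$$
Note that $R\to\infty$ as $\|x\|\to\infty$.

On the annulus $0<h\le\frac12$ we use the coordinates $(h,\alpha)$, where $\alpha\in\mathbb R$ is the polar angle. Gradient norms there are comparable to $|\partial_h|+|\partial_\alpha|$. Put
$$D=h^2\cos^2\alpha+\sin^2\alpha\in[h^2,1],\qquad\ell=\log R,\qquad\varphi=2\arg(h\cos\alpha+\mathrm i\sin\alpha),$$
using the continuous branch with $|\varphi-2\alpha|\le\pi$. Then
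$$R=(1+h)h^2D,\qquad R\cos\varphi=U^2-V^2,\qquad R\sin\varphi=2UV,$$
$$1+\cos\varphi=\frac{2h^2\cos^2\alpha}D,\qquad\sin^2\varphi\le\frac{4h^2}D.$$
With $H=3+\cos\varphi+h/(1+h)\in[2,5]$, direct differentiation gives
$$\partial_h\ell=\frac Hh,\qquad\partial_\alpha\ell=\frac{(1-h^2)\sin\varphi}h,\qquad\partial_h\varphi=-\frac{\sin\varphi}h,\qquad\partial_\alpha\varphi=\frac{2h}D. \tag{20}$$

**Lemma 6.** *Fix $c_0>0$ and let $A_0,B_0$ range over a bounded set. If $1+\cos\varphi\ge c_0$, or if $A_0H=B_0\sin\varphi$, then $\|A_0\nabla\ell+B_0\nabla\varphi\|=O(h/D)$.*

*Proof.* In the first case $D=O(h^2)$, so $1/h=O(h/D)$. All derivatives in (20) are $O(1/h)$. In the second case the $h$-component vanishes, and the $\alpha$-component is
$$B_0\Big(\frac{(1-h^2)\sin^2\varphi}{Hh}+\frac{2h}D\Big)=O(h/D).\qquad∎$$

By (20), the function $\ell+\varphi/3$ has $h$-derivative at least $5/(3h)$. Its $\alpha$-derivative is at most $5/(3h)$ in modulus. It tends to $-\infty$ as $h\downarrow0$, and it is positive at $h=\frac12$ for large $\alpha$.

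So for large $\alpha$ the equation $\ell+\varphi/3=0$ defines a smooth curve $x(\alpha)$ with $|dh/d\alpha|\le1$ and bounded speed. Along it $h^4\le R=\exp(-\varphi/3)\to0$, and
$$\frac hD\le\frac{d\varphi}{d\alpha}=\frac{2Hh/D+(1-h^2)\sin^2\varphi/h}{H-\frac13\sin\varphi}\le\frac{Ch}D. \tag{21}$$

Given $j\in\{1,3\}$, put $\delta=R^jh/D=(1+h)h^3R^{j-1}$ along this curve. For $\varepsilon\in(0,1]$ and large $\alpha_0$, define
$$\alpha_{k+1}=\alpha_k+\varepsilon\delta_k,\qquad\delta_k=\delta(\alpha_k),\qquad x_k=x(\alpha_k).$$
On $[\alpha_k,\alpha_{k+1}]$, the function $h$ varies by $O(h^3)$, while $\varphi$ and $\ell$ vary by $O(h^2)$. Hence $\delta$ varies by a factor $1+o(1)$ there.

Since $\delta$ is positive and continuous, $\alpha_k\to\infty$. The increments tend to zero, and so does $h$. Thus the limit points of $\{x_k\}$ are exactly the points of the unit circle.

**Lemma 7.** *Let the $f^i$ be polynomials. Suppose that for large $\alpha_0$ and $\beta$ there are tuples $a^k$ satisfying the following, with constants independent of $\varepsilon$ and $\beta$:*

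*(a) $\psi\big(\frac d{d\alpha}f^{a^k}(x(\alpha))\big)\le-c\,\delta(\alpha)$ on $[\alpha_k,\alpha_{k+1}]$;*

*(b) $\chi(x_k,f^{a^k}(x_k),\Omega)\le C\delta_k^2/\beta$ for all $\Omega$.*

*Then, for small $\varepsilon$ and large $\alpha_0$ and $\beta$, the pair $(a^k,x_{k+1}-x_k)$ is admissible for $z^k=f^{a^k}(x_k)$ and is accepted at the first trial.*

*Proof.* We have $\|s_k\|\le C\varepsilon\delta_k$, which is at most $\Omega_{\min}$ for large $\alpha_0$. Let $L$ bound the Taylor remainders on the disc $h\le\frac12$. Integrating (a) and using sublinearity gives
$$t_k\ge\tfrac c2\varepsilon\delta_k^2-LC^2\varepsilon^2\delta_k^2.$$
For small $\varepsilon$ this yields
$$t_k\ge\tfrac c4\varepsilon\delta_k^2\ge\max\{\sigma,L/(1-\eta)\}\,\|s_k\|^2.$$
By (b), $t_k\ge\kappa\chi$ for large $\beta$. Acceptance follows from (10). The stopping test fails because (a) provides a descent direction. ∎

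### 5.2 Non-polyhedral cones

*Proof of Theorem 2(ii).* Let $\psi_-(y)=\psi(-y)$, so that $K=\{\psi_-\le0\}$. By (O3), $\psi_-$ is $C^2$ on finitely many open cells with dense union. If its Hessian vanished on all of them, then by convexity $\psi_-$ would be a maximum of finitely many affine functions. The cone $K$ would then be polyhedral.

So there are $y_1,y_2$ such that $\psi_-$ is $C^2$ near $y_1$ and $\nabla^2\psi_-(y_1)[y_2,y_2]=2$. Since $\psi_-(y+te)=\psi_-(y)-t$, adding multiples of $e$ to $y_1$ and $y_2$ arranges that
$$\psi_-(y_1+\xi y_2)=\xi^2+o(\xi^2).$$
Define
$$f=R\,y_1+R\,(7U^2+5V^2)\,y_2+R^2(73U^2+8UV+33V^2)\,e.$$
Write $E_Rv=Rv_1y_1+R^2v_2y_2+R^3v_3e$ for $v\in\mathbb R^3$, and let $J=\operatorname{diag}(1,2,3)$. On the annulus,
$$f=E_R\Gamma(\varphi),\qquad\Gamma=(1,\ 6+\cos\varphi,\ 53+20\cos\varphi+4\sin\varphi),$$
$$df=E_R\big(J\Gamma\,d\ell+\Gamma'\,d\varphi\big).$$

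For $\xi\in[0,10]$ and small $R$, let $w_\xi=-\nabla\psi_-(y_1+R\xi y_2)\in\operatorname{conv}W$. Then $w_\xi^\top e=1$ and $w_\xi^\top y_2=-2R\xi+o(R)$. Euler's identity gives $w_\xi^\top y_1=R^2\xi^2+o(R^2)$. Thus, uniformly for bounded $v$ as $R\to0$,
$$\psi_-\big(E_R(1,v_2,v_3)\big)=R^3\big(v_2^2-v_3+o(1)\big),\qquad w_\xi^\top E_Rv=R^3\big(\xi^2v_1-2\xi v_2+v_3+o(1)\big). \tag{22}$$
At every point of the plane, $w_0^\top f=R^2(73U^2+8UV+33V^2)\ge29R^3$. So the level sets are bounded.

We verify the hypotheses of Lemma 7 with $j=3$.

*Condition (a).* Along the spiral, $df/d\varphi=-\frac13E_R(J\Gamma-3\Gamma')$. With $X=2\cos\varphi+3\sin\varphi$,
$$J\Gamma-3\Gamma'=(1,\ 12+X,\ 159+24X),\qquad(12+X)^2-(159+24X)=X^2-15\le-2.$$
By (22), $\psi(df/d\varphi)\le-R^3/3$ for small $R$. Now (21) gives (a), and also $f(x_{k+1})\prec f(x_k)$.

*Condition (b).* For every $w\in\operatorname{conv}W$ we have $\chi\le\|\nabla f\,w\|^2/(4\beta)$. By (22),
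$$\nabla f\,w_\xi=R^3(A_0\nabla\ell+B_0\nabla\varphi),\qquad A_0=R^{-3}w_\xi^\top E_RJ\Gamma,\qquad B_0=R^{-3}w_\xi^\top E_R\Gamma',$$
with $A_0$ and $B_0$ bounded.

Consider $v=J\Gamma-(\sin\varphi/H)\Gamma'$. At $\cos\varphi=-1$ it equals $(1,10,99)$. For this vector, $\xi^2v_1-2\xi v_2+v_3$ equals $99$ at $\xi=0$ and $-1$ at $\xi=10$. Hence there is $c_0>0$ such that, for $1+\cos\varphi<c_0$ and small $R$, some $\xi\in(0,10)$ gives $w_\xi^\top E_Rv=0$. This equation says $A_0H=B_0\sin\varphi$.

For $1+\cos\varphi\ge c_0$ take $\xi=0$. In both cases Lemma 6 gives $\|\nabla f\,w_\xi\|=O(\delta)$, which proves (b). ∎

### 5.3 Recomputing the partition set

*Proof of Theorem 3.* Take $e=(1,1)$, $W=\{(1,0),(0,1)\}$, and
$$f^1=(R,R),\qquad f^2=\Big(R+\frac{7U^2-V^2}{40},\ 1-(U-V)^2\Big).$$
Both first coordinates are at least $\frac{39}{40}R$, so the level sets are bounded. On the annulus,
$$f^{2,1}=\frac{R\,(43+4\cos\varphi)}{40},\qquad f^{2,2}=1-R(1-\sin\varphi).$$
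For small $R$, the element $f^1$ is always minimal, and $f^2$ is minimal exactly when $\cos\varphi<-\frac34$. We apply Lemma 7 with $j=1$ and $a^k\in P_{x_k}$.

*Condition (a).* Along the spiral,
$$\frac{dR}{d\varphi}=-\frac R3,\qquad\frac{df^{2,1}}{d\varphi}\le R\Big(\frac1{10}-\frac{39}{120}\Big),\qquad\frac{df^{2,2}}{d\varphi}=R\Big(\frac{1-\sin\varphi}3+\cos\varphi\Big).$$
If $f^2$ is minimal at $x_k$, then $\cos\varphi\le-0.7$ throughout the step. The last derivative is then at most $-R/30$. With (21), this gives (a).

*Condition (b).* By (20), the gradients of all four components are $O(R/h)=O(\sqrt R)$. If a tuple $b$ assigns index $2$ to the anchor $f^1(x_k)$, the expression in (3) is at most $-1+O(R)<0$. So a maximizing tuple assigns index $1$ to this anchor, and $\chi\le\|\nabla R\|^2/(4\beta)$. For $1+\cos\varphi\ge\frac18$, Lemma 6 now gives (b).

Suppose $1+\cos\varphi<\frac18$. Then $f^2$ is minimal and $f^{2,1}\le R-R/80$. Assigning index $1$ to the anchor $f^2(x_k)$ makes the expression in (3) at most $-R/80+CR/\beta$, which is negative for large $\beta$. So the maximizing tuple is $a^k$.

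In this range $|\sin\varphi|<\frac12$. Therefore
$$h\,\partial_hR=RH>0,\qquad h\,\partial_hf^{2,2}=-R\big((1-\sin\varphi)H+\cos\varphi\sin\varphi\big)<0.$$
Some convex combination of $\nabla R$ and $\nabla f^{2,2}$ thus has zero $h$-component. By Lemma 6 its norm is $O(\delta)$, which proves (b). ∎

### 5.4 Polyhedral cones

Without damping, the anchors may approach their limit tangentially to the boundary of the cone, so Lemma 5 does not apply. For polyhedral cones the following inequality replaces it.

**Lemma 8.** *Let $g=(g_1,\dots,g_N)$ be $C^1$ and definable near a closed ball $\mathbb B$, and put $d(x)=\operatorname{dist}(0,\operatorname{conv}\{\nabla g_j(x)\})$. There are $r_*>0$ and a desingularizer $\Phi$ such that*
$$\Phi'\big(\min_jg_j(x)\big)\,d(x)\ge1$$
*whenever $x\in\mathbb B$ and $0<g_j(x)<r_*$ for all $j$.*

*Proof.* Let $S(u,r)=\{x\in\mathbb B:\min_jg_j(x)=u,\ \max_jg_j(x)\le r\}$. If for some $r>0$ this set is empty for all small $u>0$, the claim is vacuous for small $r_*$.

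Otherwise choose a definable minimizer $x(u,r)$ of $d$ on $S(u,r)$, and put
$$\bar g(r)=\lim_{u\downarrow0}g(x(u,r))\in[0,r]^N.$$
By (O1), for small $r$ each $\bar g_j$ either vanishes identically or has a continuous positive derivative.

We first make this limit uniform on an interval. Let $v(r,\epsilon)>0$ be the supremum of those $v\le1$ such that, for all $u\in(0,v)$, the point $x(u,r)$ is defined and $\|g(x(u,r))-\bar g(r)\|_\infty\le\epsilon$. By (O3), $v$ is continuous on a cell $\{r\in I,\ 0<\epsilon<\xi(r)\}$. Here $I$ is an open interval of small values of $r$, and $\xi$ is positive and continuous. So for $r_0<r_1$ in $I$,
$$E(u):=\sup_{r_0\le r\le r_1}\|g(x(u,r))-\bar g(r)\|_\infty\to0\qquad(u\downarrow0).$$

Choose $c>0$ with $\bar g_j'\ge c$ on $[r_0,r_1]$ for every nonzero $\bar g_j$. Put
$$r(u)=r_0+\frac{E(u)+u}c,\qquad y(u)=x(u,r(u)).$$
Then $g_j(y(u))\to\bar g_j(r_0)$ as $u\downarrow0$. Moreover $g_j(y(u))\ge\bar g_j(r_0)+u$ for every $j$. For $\bar g_j\equiv0$ this follows from the definition of $S$, and otherwise from the choice of $r(u)$.

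By (O1), $(g_j\circ y)'\ge\frac12$ for all $j$ and small $u$. Taking convex combinations gives $d(y(u))\,\|y'(u)\|\ge\frac12$. Since $S(u,r_0)\subseteq S(u,r(u))$, Lemma 1 finishes the proof. ∎

*Proof of Theorem 2(i).* Here $z^k=f^{a^k}(x_k)$ and $\widetilde W$ is finite. Put $G_k(w)=\mathcal C_k(w)-\mathcal C_\infty(w)$. By (12), $G_k(w)\ge c_1t_k$.

For each tuple $a$, apply Lemma 8 to the functions $w^\top f^a-\mathcal C_\infty(w)$, $w\in\widetilde W$, on a ball containing $\mathcal L_0$. Take a common $r_*$ and $\Phi$, and let $k$ be so large that $G_k(w)<r_*$ for all $w$. There are two cases.

*Case 1: $\mathcal C_k(w)-w^\top z^k\le G_k(w)/2$ for all $w$.* Then $w^\top z^k-\mathcal C_\infty(w)\in[G_k(w)/2,\,r_*)$ for all $w$. Let $w$ minimize $G_k$. Lemma 8, (15) and Lemma 4 give $\Phi'(G_k(w)/2)\sqrt{t_k}\ge c$. By (12) and concavity,
$$\Phi(G_k(w)/2)-\Phi(G_{k+M}(w)/2)\ge c'\sqrt{t_k}.$$

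*Case 2: $\mathcal C_k(w)-w^\top z^k>G_k(w)/2$ for some $w$.* Then (12) gives $G_{k+M}(w)\le(1-c_1/2)G_k(w)$. Hence
$$\sqrt{G_k(w)}-\sqrt{G_{k+M}(w)}\ge\tfrac{c_1}4\sqrt{G_k(w)}\ge c'\sqrt{t_k}.$$

Set $\mathcal V_k=\sum_{w\in\widetilde W}\big(\Phi(G_k(w)/2)+\sqrt{G_k(w)}\big)$. Every summand is nonincreasing in $k$, so in both cases $\mathcal V_k-\mathcal V_{k+M}\ge c'\sqrt{t_k}$. Thus $\sum_k\sqrt{t_k}<\infty$, and $\sum_k\|s_k\|<\infty$ by (4). The limit is $K$-critical by Theorem 1(i). ∎

## 6 Conclusion and Future Directions

We have studied max-type and average-type trust-region methods for (1) whose memory is carried by anchors, and we have shown the following.

1. All limit points are $K$-critical, for every ordering cone and without regularity (Theorem 1(i)).
2. With damping, the iterates have finite length and converge for all definable functions and cones, with a rate in the polynomially bounded case (Theorem 1(ii) and (iii)).
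3. Among definable cones, damping can be omitted exactly for the polyhedral ones (Theorem 2).
4. Recomputing the anchors from the partition set can destroy convergence even for $\mathbb R^2_+$ (Theorem 3).

Several questions remain open.

- Our counterexamples use inexact steps. We do not know whether exact model minimizers can behave in the same way.
- The exponent $\theta$ is not explicit. It would be useful to bound it in terms of the degrees of polynomial data.
- The practical choice of $\Lambda$ calls for a numerical study, which we have not carried out.
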